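# Multigrid proximal gradient methods whose rates are set by the coarse space

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method MGProx of Ang, De Sterck and Vavasis minimizes $f+g$ at the rate $(1-\mu/L)^k$, which is the rate of its smoother alone. We determine how much a coarse space can improve on this. Let $f$ be $\nu$-strongly convex modulo a coarse space of dimension $m$, and let $g$ be any closed convex function. We first give a two-level cycle with rate $(1-\nu/L)^k$, and accelerate it. We then remove the coarse solves and reach relative accuracy $\varepsilon$ with $O((m+\sqrt{L/\nu})\log(2L/(\mu\varepsilon)))$ gradient and proximal evaluations in total. The multi-level form of this bound is optimal at high accuracy among deterministic methods. For elliptic problems with $n$ unknowns in $d$ dimensions, the cost per digit is $\Theta(n^{1/(d+1)})$ evaluations, against $O(n^{1/d})$ for FISTA. For the Elastic Obstacle Problem we obtain the rate $O(1/k^3)$ without strong convexity.

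## 1. Introduction

This paper asks how fast a multigrid method can solve
$$\min_{x\in\mathbb R^n}F(x):=f(x)+g(x).$$

**(Assumption)** The function $f:\mathbb R^n\to\mathbb R$ is $L$-smooth and $\mu$-strongly convex with $\mu\ge0$. The function $g:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper, closed and convex, and need not be separable. A minimizer $x^*$ exists, $F^*=F(x^*)$, and initial points lie in $\operatorname{dom}g$.

**Rates that ignore the coarse space.** Convergence proofs for multigrid proximal methods usually show that the coarse correction does no harm, and then inherit the rate of the smoother. Ang, De Sterck and Vavasis [1] ask for a tighter bound, for an explanation of the multi-level speedup, and for a theory that allows $\mu=0$ and extended-valued $g$.

**This work: rates that use it.** We address these questions with new methods, and we show that MGProx itself cannot attain their rates.

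### 1.1. Classical multigrid and notation

Let $P\in\mathbb R^{n\times m}$ be a prolongation of rank $m<n$, with range $V$. Let $\Pi$ be the orthogonal projection onto $V$, and put
$$Q=I-\Pi,\qquad |x|=\|Qx\|=\operatorname{dist}(x,V).$$
We say that $f$ is *$\nu$-strongly convex modulo $V$* if $f-\frac\nu2|\cdot|^2$ is convex. The value $\nu=\mu$ always qualifies, so we take $\mu\le\nu\le L$.

For quadratic $f$ this is the weak approximation property of linear multigrid [9]. On elliptic problems with standard coarsening, $L/\nu$ stays bounded as the mesh is refined, while $L/\mu$ grows.

We write $\|x\|_A^2=x^\top Ax$ and $D_f(u,y)=f(u)-f(y)-\langle\nabla f(y),u-y\rangle$.

### 1.2. MGProx

A cycle of MGProx consists of proximal gradient steps and an exactly solved coarse problem. Its *adaptive restriction* prevents the coarse correction from changing any coordinate at which $g$ has a kink. For $\mu>0$ and finite separable $g$, the main results of [1] are
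$$F(x^k)-F^*\le(1-\mu/L)^k\,(F(x^0)-F^*),\tag{1.1}$$
an $O(1/k)$ bound, and an $O(1/k^2)$ bound for the accelerated variant FastMGProx. None of these bounds involves $P$.

### 1.3. Proximal gradient method

Put $Ty=\operatorname{prox}_{g/L}(y-\nabla f(y)/L)$ and $G(y)=L(y-Ty)$. For all $u,y$ we have [4, Theorem 10.16]
$$F(Ty)+\tfrac L2\|u-Ty\|^2\le F(u)+\tfrac L2\|u-y\|^2-D_f(u,y),\tag{1.2}$$
or equivalently
$$F(u)\ge F(Ty)+\langle G(y),u-y\rangle+\tfrac1{2L}\|G(y)\|^2+D_f(u,y).\tag{1.3}$$

An *oracle call* at $y$ returns either $f(y)$ and $\nabla f(y)$, or $p=\operatorname{prox}_{tg}(y)$ and $g(p)$ for a chosen $t\in[0,1/L]$. For $t=0$ we set $p=y$.

### 1.4. Contributions

1. We give a two-level cycle that replaces $\mu$ by $\nu$ in (1.1). In its $O(1/k)$ and $O(1/k^2)$ bounds, only the distance of the initial error from $V$ appears (Theorems 2.4 and 3.1).

2. Our main result counts every oracle call. Suppose that $f-\frac12\|\cdot\|_A^2$ is convex for a known matrix $A$ with eigenvalues $0<\lambda_1\le\dots\le\lambda_n$. Set $\lambda_{n+1}=\infty$ and
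$$\mathcal K=\min_{0\le m\le n}\Big(m+\sqrt{L/\lambda_{m+1}}\Big).\tag{1.4}$$
At high accuracy, $O(\mathcal K)$ calls per digit suffice (Theorem 4.2). For every spectrum with $\mathcal K\ge100$, deterministic methods need $\Omega(\mathcal K)$ calls per digit (Theorem 4.4).

3. Without strong convexity, if $\|x^0-x^*\|_A\le R$ and $\lambda_j\ge j^\gamma$, we obtain the rate $O(LR^2/k^{2+\gamma})$. This is optimal when $\lambda_j\asymp j^\gamma$ (Theorems 4.3 and 4.4).

### 1.5. Literature review

**General nonsmooth terms.** The multilevel methods of [1, 11, 15, 20] come with rates of the same order as their single-level counterparts. Parpas [20] already couples the levels through the gradient mapping $G$.

**Structured problems.** Badea [3] proves global multigrid rates for obstacle constraints. For quadratic $f$, Park [19] characterizes the contraction factor of successive subspace correction by a constant that depends on $g$. Chen, Peng and Wang [8] treat graph Laplacians with sign constraints in nearly linear time. Such solvers use the form of $g$, and where they apply they can be much faster than ours.

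**Low-dimensional subproblems.** For linear systems, deflation [18] gives an additive bound of the form $m+\sqrt{L/\nu}$. In a related nonquadratic two-block model, Gladin, Alkousa and Gasnikov [10] nest an accelerated method inside a cutting plane method, which gives the product $m\sqrt{L/\nu}$. Our coarse equation resembles the root-finding step for proximal maps in diagonal-plus-low-rank metrics [6].

**Ideas used here.** Section 4 combines linear coupling [2], the phases of accelerated level methods [13], the center of gravity method (see [17]), and the shifted Gaussian argument for margins [14]. Bubeck and Lee [7] earlier combined acceleration with cutting plane centers. Our lower bound iterates a smoothed resisting oracle in the manner of [12, 17].

The table compares the bounds, with logarithms omitted.

| Work | What is counted | Bound |
|---|---|---|
| MGProx [1] | cycles with an exact coarse solve | $L/\mu$ |
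| Restarted FISTA [4, 5] | oracle calls | $\sqrt{L/\mu}$ |
| Nested scheme [10] | gradients in the large block | $m\sqrt{L/\nu}$ |
| **Theorem 3.1** | cycles with an exact coarse solve | $\sqrt{L/\nu}$ |
| **Theorem 4.2** | oracle calls | $\min\{m+\sqrt{L/\nu},\sqrt{L/\mu}\}$ |

### 1.6. Organization

Sections 2 and 3 treat the two-level cycle and its acceleration. Section 4 contains the multi-level results, and Section 5 applies them. Section 6 concludes, and the appendix proves the lower bounds.

## 2. A two-level multigrid proximal gradient method

In Sections 2 and 3 we assume that $F$ has bounded sublevel sets. This is automatic if $\mu>0$.

### 2.1. The limit of adaptive restriction

**Proposition 2.1.** *For every odd $n\ge3$ there is a problem with $L=4$, $\nu=2$ and $g$ a multiple of $\|\cdot\|_1$ that has the following property. If MGProx or FastMGProx starts at $0$ and has made $j$ proximal gradient steps on the finest level, where $4(j+1)\le n+1$, then its iterate satisfies*
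$$F(x)-F^*\ge\frac{F(0)-F^*}{2(j+1)}.$$

*Proof.* Let $f(x)=\frac12x^\top Ax-x_1$ with $A=\operatorname{tridiag}(-1,2,-1)$. Let $g(x)=\|x\|_1/(n(n+1))$, and let $P$ be linear interpolation from the even indices. With $x_0=x_{n+1}=0$,
$$|x|^2\le\sum_{i\text{ odd}}\Big(x_i-\frac{x_{i-1}+x_{i+1}}2\Big)^2\le\tfrac12x^\top Ax,$$
so $\nu=2$ qualifies.

A proximal gradient step extends the support by at most one index. Adaptive coarse corrections and extrapolations do not extend it. Hence $x$ is supported in $\{1,\dots,j\}$, which gives $F(x)\ge f(x)\ge-\frac{j}{2(j+1)}$.

The minimizer of $f$ has entries $1-i/(n+1)$, so $-\frac12\le F^*\le-\frac{n-1}{2(n+1)}$. Therefore
$$F(x)-F^*\ge\frac1{2(j+1)}-\frac1{n+1}\ge\frac1{4(j+1)},$$
while $F(0)-F^*\le\frac12$. ∎

### 2.2. A 2-level algorithm

We let the coarse correction move every coordinate, even out of $\operatorname{dom}g$. The correction is chosen to make the restricted gradient mapping vanish.

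**Algorithm 1** (one cycle $x\mapsto x^+$).

1. Solve $P^\top G(x+P\xi)=0$ for $\xi\in\mathbb R^m$. *(coarse problem)*
2. Set $z=x+P\xi$. *(coarse correction)*
3. Set $x^+=Tz$. *(smoothing)*

**Lemma 2.2 (Descent modulo the coarse space).** *For all $x,u\in\mathbb R^n$,*
$$F(x^+)+\tfrac L2|u-x^+|^2\le F(u)+\tfrac{L-\nu}2|u-x|^2.\tag{2.1}$$

*Proof.* Apply (1.2) with $y=z$. Step 1 says that $\Pi x^+=\Pi z$, so the components in $V$ of the two squared norms cancel. Moreover $Qz=Qx$ and $D_f(u,z)\ge\frac\nu2|u-z|^2$. ∎

**Lemma 2.3 (Existence).** *The coarse problem has a solution, which is unique if $\mu>0$.*

*Proof.* The solutions $v=P\xi$ are the fixed points of $v\mapsto\Pi(T(x+v)-x)$ on $V$. If $\mu>0$, this map is a contraction, because $T$ is $(1-\mu/L)$-Lipschitz.

If $\mu=0$, replace $f$ by $f+\frac\epsilon2\|\cdot\|^2$ and $L$ by $L+\epsilon$. By (2.1) with $u=x^*$, the resulting points $x_\epsilon^+$ stay in a sublevel set of $F$ as $\epsilon\downarrow0$. Thus $z_\epsilon=\Pi x_\epsilon^++Qx$ is bounded. By continuity, any limit point solves the original coarse problem. ∎

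### 2.3. Convergence rates

**Theorem 2.4.** *The iterates $x^{k+1}=(x^k)^+$ satisfy*
$$F(x^k)-F^*\le\frac{L|x^0-x^*|^2}{2k},\qquad F(x^k)-F^*\le\Big(1-\frac\nu L\Big)^k(F(x^0)-F^*).$$

*Proof.* Taking $u=x$ in (2.1) shows that $F(x^k)$ is nonincreasing. Taking $u=x^*$ and summing gives the first bound.

For the second, let $q=\nu/L$ and $u=x+q(x^*-x)$. Since $F-\frac\nu2|\cdot|^2$ is convex,
$$F(u)\le F(x)-q(F(x)-F^*)-\tfrac\nu2q(1-q)|x-x^*|^2.$$
The last term cancels $\frac{L-\nu}2|u-x|^2$ in (2.1). ∎

On the problem of Proposition 2.1, every cycle therefore at least halves the gap.

## 3. The two-level method with Nesterov's acceleration

**Algorithm 2.** Set $w^0=x^0$ and $t_k=(k+1)/2$. For $k\ge1$, set
$$y^k=x^{k-1}+\frac{w^{k-1}-x^{k-1}}{t_k},\qquad x^k=(y^k)^+,\qquad w^k=x^{k-1}+t_k(x^k-x^{k-1}).$$

**Theorem 3.1.** *Algorithm 2 satisfies $F(x^k)-F^*\le2L|x^0-x^*|^2/(k+1)^2$. If $\nu>0$ and it is restarted every $\lceil\sqrt{8L/\nu}\rceil$ cycles, then each run at least halves the gap.*

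*Proof.* We run the argument of [5] in the seminorm $|\cdot|$. Let $\delta_k=F(x^k)-F^*$. Apply (2.1) at $y^k$ with $u=x^{k-1}+(x^*-x^{k-1})/t_k$, and multiply by $t_k^2$. Convexity gives
$$t_k^2\delta_k+\tfrac L2|x^*-w^k|^2\le t_k(t_k-1)\delta_{k-1}+\tfrac L2|x^*-w^{k-1}|^2.$$
This telescopes, since $t_1=1$ and $t_k(t_k-1)\le t_{k-1}^2$. The second claim follows from $\frac\nu2|x^0-x^*|^2\le\delta_0$. ∎

## 4. A multi-level method without coarse solves

Like (1.1), the preceding theorems do not charge for the coarse problem, although solving it takes many oracle calls. From here on every call is counted.

We describe the hierarchy by a known positive definite matrix $A$ with eigenvalues $\lambda_1\le\dots\le\lambda_n$. For linear convergence we assume that
$$f-\tfrac12\|\cdot\|_A^2\ \text{ is convex}.\tag{H}$$

With two levels and $\mu>0$, the matrix $A=\frac12(\mu\Pi+\nu Q)$ satisfies (H). The quantity (1.4) then obeys
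$$\mathcal K\le\min\{m+\sqrt{2L/\nu},\sqrt{2L/\mu}\}.$$

For nested spaces $\mathbb R^n=V_0\supset\dots\supset V_{J+1}=\{0\}$ with projections $\Pi_\ell$, the natural form is $A=\sum_\ell\nu_\ell(\Pi_\ell-\Pi_{\ell+1})$ with decreasing $\nu_\ell$. In that case $\mathcal K\le\min_\ell(\dim V_{\ell+1}+\sqrt{L/\nu_\ell})$.

### 4.1. One phase

A phase takes a point $x\in\operatorname{dom}g$, a number $\Delta>0$, an integer $K\ge1$, and a probability measure $\pi$ with a log-concave density on $\mathbb R^n$. The hierarchy enters through $\pi$, which will be widely spread along the coarse directions.

**Algorithm 3** (one phase). Set $C=\mathbb R^n$ and repeat the following steps.

1. Let $z$ be the centroid of $\pi$ restricted to $C$, and set $y=x+(z-x)/K$.
2. If $F(Ty)\le F(x)-\Delta/(4K)$, replace $x$ by $Ty$. *(descent)*
3. Otherwise replace $C$ by $C\cap\{u:\langle G(y),u-z\rangle<0\}$. *(cut)*

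Stop after $2K$ descents, after $100K$ cuts, or when $\pi(C)=0$. Return the final point $x'$.

A phase makes $O(K)$ oracle calls. Its analysis uses three facts.

- **(G1)** For a log-concave probability density, every closed half-space containing the centroid has mass at least $1/e$ (Grünbaum's inequality; see [16]).
- **(G2)** Centered jointly Gaussian variables satisfy $\Pr[\,|X_i|\le t_i\ \forall i\,]\ge\prod_i\Pr[\,|X_i|\le t_i\,]$ [21].
- **(G3)** If $\mathcal N$ is a centered Gaussian measure with covariance $\Sigma\succ0$ and $S=-S$, then $\mathcal N(v+S)\ge e^{-v^\top\Sigma^{-1}v/2}\mathcal N(S)$. To see this, average the density at $v\pm\xi$ and use $\cosh\ge1$.

By (1.3), each queried point $y$ gives an affine minorant of $F$,
$$\ell_y(u)=F(Ty)+\langle G(y),u-y\rangle+\tfrac1{4L}\|G(y)\|^2.$$
Put $\sigma^2=\Delta K/(16L)$. For a subspace $W$, let $\mathcal N_W$ be the centered Gaussian measure on $W$ with covariance $\sigma^2I$.

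**Lemma 4.1.** *Suppose that a phase started at $x$ returns $x'$ with $F(x')>F(x)-\Delta/2$. Let*
$$U=\{u:\ \ell_y(u)\le F(x')-\Delta/2\ \text{ for every }y\text{ queried in the phase}\}.$$
*Then there is a convex set $S=-S$ such that, for every subspace $W$,*
$$\mathcal N_W(S)>0\qquad\text{and}\qquad\pi(U+S)\le e^{-35K}\mathcal N_W(S).$$

*Proof.* There were fewer than $2K$ descents, so the phase ended with $100K$ cuts or with $\pi(C)=0$. By (G1), the final set satisfies $\pi(C)\le(2/3)^{100K}$.

Consider a cut made at the current point $\bar x$, and write $G=G(y)$. Let $u\in U$. Since $\ell_y$ is affine, $\ell_y(\bar x)\le F(\bar x)$ and $F(x')\le F(\bar x)$, we have
$$F(Ty)+\frac{\langle G,u-z\rangle}K+\frac{\|G\|^2}{4L}=\ell_y\Big(\bar x+\frac{u-\bar x}K\Big)\le F(\bar x)-\frac\Delta{2K}.$$
The descent test failed, so
$$\langle G,z-u\rangle>\frac\Delta4+\frac{K\|G\|^2}{4L}\ge2\sigma\|G\|.\tag{4.1}$$

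Let $S$ be the intersection, over all cuts, of the slabs
$$\{\xi:-2\sigma\|G\|\le\langle G,\xi\rangle\le2\sigma\|G\|\}.$$
By (4.1), $U+S\subset C$. Under $\mathcal N_W$, the variable $\langle G,\xi\rangle$ has standard deviation at most $\sigma\|G\|$, so each slab has mass at least $0.95$. Now (G2) gives $\mathcal N_W(S)\ge0.95^{100K}$. Finally, $(2/3)/0.95<e^{-0.35}$. ∎

### 4.2. Linear convergence rate

**Theorem 4.2.** *Assume (H), and let $\kappa=L/\lambda_1$. There is a deterministic method that, for every $\varepsilon\in(0,1)$, reaches $F(x)-F^*\le\varepsilon(F(x^0)-F^*)$ within*
$$O\big(\mathcal K\log(2\kappa/\varepsilon)\big)$$
*oracle calls. The implied constant is absolute.*

Let $m$ attain the minimum in (1.4), and let $V$ be spanned by the first $m$ eigenvectors of $A$. Put $K=\lceil\mathcal K\rceil$, so that $m\le K$ and $L/\lambda_{m+1}\le K^2$. The method keeps the model
$$\psi(u)=\max_y\Big(\ell_y(u)+\tfrac14\|u-y\|_A^2\Big),$$
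where $y$ ranges over all points at which $T$ has been evaluated. By (1.3) and (H), $\psi\le F$.

**Algorithm 4.** Set $x=Tx^0$ and repeat the following steps.

1. Set $c=\operatorname{argmin}\psi$, $\Delta=F(x)-\psi(c)$ and $B=\{\psi\le F(x)\}$. If $\Delta=0$, stop, since $x$ is optimal.
2. Let $\pi$ be the product of the uniform distribution on $\Pi B\subset V$ and the Gaussian on $V^\perp$ with mean $Qc$ and covariance $\sigma^2I$.
3. Run a phase with $(x,\Delta,K,\pi)$, and update $x$ and $\psi$.

*Proof of Theorem 4.2.* Primes denote values after a phase. Clearly $\Delta'\le\Delta$, $B'\subset B$ and $F(x)-F^*\le\Delta$. Since $\psi-\frac14\|\cdot\|_A^2$ is convex,
$$\|u-c\|_A^2\le4\Delta\qquad\text{for }u\in B.\tag{4.2}$$
Let $\operatorname{vol}$ be Lebesgue measure on $V$, or counting measure if $m=0$. We proceed in three steps.

**1. Each phase reduces $\Delta$ or the coarse volume.** Suppose that $\Delta'>\frac34\Delta$. Then $F(x')>F(x)-\Delta/2$, so Lemma 4.1 applies. The set
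$$B''=\{\psi'\le F(x')-\Delta/2\}$$
lies in $U\cap B$. By convexity of $\psi'$, it contains $c'+\frac13(B'-c')$. Hence $\operatorname{vol}\Pi B'\le3^m\operatorname{vol}\Pi B''$.

For $u\in B''$, inequality (4.2) gives
$$\frac{|u-c|^2}{2\sigma^2}\le\frac{4\Delta K^2}L\cdot\frac{8L}{\Delta K}=32K.$$
The fiber of $U+S$ over $\Pi u$ contains $Qu+(S\cap V^\perp)$. By (G3) and Fubini's theorem,
$$\pi(U+S)\ge\frac{\operatorname{vol}\Pi B''}{\operatorname{vol}\Pi B}\,e^{-32K}\,\mathcal N_{V^\perp}(S).$$
Comparing with Lemma 4.1, we obtain
$$\operatorname{vol}\Pi B'\le3^me^{-3K}\operatorname{vol}\Pi B\le e^{-K}\operatorname{vol}\Pi B.\tag{4.3}$$
If $m=0$, this is impossible, so in that case every phase has $\Delta'\le\frac34\Delta$.

**2. The coarse volume cannot become too small.** By (1.3) at $x^*$, the value of each piece of $\psi$ at $x^*+\xi$ is at most
$$F^*+\Big(\langle G,\xi\rangle-\frac{\|G\|^2}{4L}\Big)+\Big(\tfrac14\|x^*-y+\xi\|_A^2-\tfrac12\|x^*-y\|_A^2\Big).$$
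The first bracket is at most $L\|\xi\|^2$. The second is at most $\frac12\|\xi\|_A^2\le\frac L2\|\xi\|^2$, because (H) implies $A\preceq LI$.

Let $\delta_0=F(x^0)-F^*$. As long as $F(x)-F^*>\varepsilon\delta_0$, the set $B$ therefore contains a ball of radius $\sqrt{2\varepsilon\delta_0/(3L)}$.

**3. Counting the phases.** Inequality (1.3) with $u=y=x^0$ gives $\|G(x^0)\|^2\le2L\delta_0$. Minimizing the first piece of $\psi$ shows that initially
$$\Delta\le\|G(x^0)\|^2/\lambda_1\le2\kappa\delta_0.$$
By (4.2), the first set $B$ lies in a ball of radius $\sqrt{8\kappa\delta_0/\lambda_1}$.

Consider the phases after which the gap still exceeds $\varepsilon\delta_0$. At most $\log_{4/3}(2\kappa/\varepsilon)$ of them have $\Delta'\le\frac34\Delta$. By (4.3), each of the others divides $(\operatorname{vol}\Pi B)^{1/m}$ by at least $e$. By step 2, there are at most $\log(\kappa\sqrt{12/\varepsilon})$ of those. Each phase makes $O(K)$ calls. ∎

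### 4.3. A convergence rate beyond $O(1/k^2)$

We now drop (H). The matrix $A$ only measures the initial error.

**Theorem 4.3.** *Suppose that $\lambda_j\ge j^\gamma$ for all $j$, where $\gamma>0$, and that a bound $R\ge\|x^0-x^*\|_A$ is known. There is a deterministic method whose iterate after $k\ge1$ evaluations of $T$, and $O(k)$ oracle calls, satisfies*
$$F(x)-F^*\le C_\gamma\,\frac{LR^2}{k^{2+\gamma}},$$
*where $C_\gamma$ depends only on $\gamma$.*

*Proof.* Start with $x=Tx^0$ and $\Delta=LR^2/2$. By (1.2) and $\lambda_1\ge1$, we have $F(x)-F^*\le\Delta$.

Given any pair $(x,\Delta)$ with this property, put
$$\omega=LR^2/\Delta,\qquad K=\lceil(1+\gamma)\,\omega^{1/(2+\gamma)}\rceil,\qquad\lambda=\omega/K^2.$$
Let $\Sigma$ have the eigenvectors of $A$ and the eigenvalues $\sigma^2\max\{1,\lambda/\lambda_j\}$. Run a phase in which $\pi$ is Gaussian with mean $x^0$ and covariance $\Sigma$. We claim that $F(x')-F^*\le\Delta/2$.

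Suppose not. Then Lemma 4.1 applies, and $x^*\in U$. Since $\Sigma^{-1}\preceq A/(\sigma^2\lambda)$,
$$\tfrac12\|x^*-x^0\|_{\Sigma^{-1}}^2\le\frac{R^2}{2\sigma^2\lambda}=8K.$$
With $M=\lambda^{1/\gamma}\le\omega^{1/(2+\gamma)}$, we also have
$$\log\det(\Sigma/\sigma^2)\le\gamma\sum_{j\le M}\log(M/j)\le\gamma M\le K.$$

As $\Sigma\succeq\sigma^2I$, the centered Gaussian density with covariance $\Sigma$ is thus at least $e^{-K/2}$ times the density of $\mathcal N_{\mathbb R^n}$. By (G3),
$$\pi(x^*+S)\ge e^{-8.5K}\mathcal N_{\mathbb R^n}(S).$$
This contradicts Lemma 4.1 and proves the claim.

Now halve $\Delta$ and repeat. The values of $\omega\ge2$ double, so the cost of the phases up to a given one is bounded by a geometric sum of size $O_\gamma(\omega^{1/(2+\gamma)})$. During that phase the gap is at most $LR^2/\omega$. ∎

### 4.4. Optimality

**Theorem 4.4.** *Let $0\prec A\preceq LI$. Consider a deterministic method that knows $A$ and $L$, starts at $0$, and returns $x$ after $k$ oracle calls.*

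1. *Suppose that $\mathcal K\ge100$, and let $K=\lfloor\mathcal K/100\rfloor$. There is a problem satisfying (H) on which*
$$F(x)-F^*\ge\tfrac13\,200^{-2k/K}\,(F(0)-F^*)>0.$$
*One may require either (a) $g=0$, or (b) $f=\frac12\|\cdot\|_A^2$ with $g$ finite.*

2. *Suppose that $k<n$, and let $R>0$. There is a convex problem with $g=0$ and $\|x^*\|_A\le R$ on which*
$$F(x)-F^*\ge\frac{LR^2}{48(k+1)^2\lambda_{k+1}}.$$

The proof is in the appendix. Together with Theorem 4.2, it shows that the deterministic oracle complexity under (H) is
$$\Theta(\mathcal K\log(1/\varepsilon))\qquad\text{whenever }\mathcal K\ge100\text{ and }\varepsilon\le1/\kappa.$$
There is no conflict with the classical $\sqrt{L/\mu}$ and $1/k^2$ lower bounds [17], because there the method is given no hierarchy.

## 5. Elliptic problems and the Elastic Obstacle Problem

**Uniformly elliptic energies.** Let $A_h$ be the finite difference Dirichlet Laplacian on the unit cube, with $n=N^d$ unknowns and $h=1/(N+1)$. Suppose that $\alpha A_h\preceq\nabla^2f\preceq\beta A_h$ for fixed $\alpha,\beta>0$, and take $L=4d\beta/h^2$. The term $g$ is arbitrary. For example, it may be a total variation or the indicator of a gradient constraint.

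Let $V$ consist of the vectors that are constant on blocks of at most $b$ nodes per side. The discrete Poincaré inequality on each block gives $\|x\|_{A_h}^2\ge4(bh)^{-2}|x|^2$. We may therefore take $L/\nu\le db^2\beta/\alpha$. Two choices of $b$ are of interest.

- For $b=2$, Theorem 2.4 gives the mesh-independent factor $1-\alpha/(4d\beta)$ per cycle. The factor in (1.1) is $1-\Theta(h^2)$.
- For $b\asymp n^{1/(d+1)}$, we have $m\asymp n/b^d\asymp b$. Theorem 4.2 then needs $O(n^{1/(d+1)}\log(n/\varepsilon))$ calls. The bound for restarted FISTA is $O(n^{1/d}\log(1/\varepsilon))$.

The $j$th eigenvalue of $A_h$ is of order $j^{2/d}$, so $A=\alpha A_h$ has $\mathcal K\asymp n^{1/(d+1)}$. By Theorem 4.4(1b), the exponent $1/(d+1)$ is optimal even when $f$ is the Dirichlet energy.

**The Elastic Obstacle Problem.** The test problem of [1], on an $N\times N$ grid, is
$$f(u)=\sum_{i,j}\sqrt{1+(Du)_{ij}^2+(Eu)_{ij}^2},\qquad g(u)=\lambda\|(\phi-u)_+\|_1,$$
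where $D$ and $E$ are the one-sided difference matrices defined there. This $f$ is not globally strongly convex.

Let $A=D^\top D+E^\top E$, so that $\nabla^2f\preceq A\preceq8h^{-2}I$. The eigenvalues of $A$ are $s_i+s_{i'}$, where
$$s_i=\frac4{h^2}\sin^2\frac{(2i-1)\pi}{4N+2}\ge i^2,\qquad1\le i\le N.$$
At most $t$ of these sums are at most $t$, so $\lambda_j\ge j$. Theorem 4.3 with $\gamma=1$ gives
$$F(x)-F^*=O(LR^2/k^3),\qquad R\ge\|x^0-x^*\|_A.$$
The bound for FastMGProx has order $1/k^2$. The price of the extra power of $k$ is that the initial error is measured in the discrete $H^1$ norm rather than in $L^2$.

## 6. Conclusion

For every closed convex $g$, a coarse space allows $\mu$ to be replaced by $\nu$ in the rate per cycle. When all oracle calls are counted, its dimension enters the cost additively. The best balance between the two terms gives the optimal linear rate.

**Future works.**

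- Section 4 bounds oracle calls and not arithmetic. Centroids can be approximated by log-concave sampling [16], but this is costly, and we claim no gain in running time when the oracle is cheap. An inexpensive substitute for the centroid would be valuable.
- Theorem 4.4 covers deterministic methods only. Its part (1b) also uses the restriction $t\le1/L$ on proximal steps.

## Appendix: The proof of Theorem 4.4

**Setup for part 1.** Work in an eigenbasis of $A$, and let $u\in\mathbb R^K$ consist of the first $K$ coordinates of $x$. By (1.4), $K\le n$ and
$$\sqrt{L/\lambda_K}\ge\mathcal K-K+1\ge99K.$$
Put $b=L/(24K)$ and $q(u)=\frac12\sum_i\omega_iu_i^2$, where $\omega_i=2\lambda_i$ in case (a) and $\omega_i=\lambda_i$ in case (b). Then $K\max_i\omega_i\le b/200$.

The construction has stages $r=0,1,\dots$, each of $K$ queries. Define
$$a_r=200^{-r},\qquad\eta_r=\frac{a_r}{4K},\qquad\theta_r=\frac b4\sum_{s<r}a_s^2,\qquad c_0=0.$$
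During stage $r$ the adversary chooses an ordering $i_1,\dots,i_K$ of the coordinates and a point $c_{r+1}\in c_r+a_r\{\pm1\}^K$. In this appendix $|\cdot|$ is the absolute value. With $D_r=\|u-c_r\|_\infty$, put
$$\varphi_{r,0}(u)=2D_r-2a_r,\qquad\varphi_{r,j}(u)=|u_{i_j}-c_{r+1,i_j}|-j\eta_r\quad(1\le j\le K),$$
$$E_{r,j}(u)=\theta_r+q(u-c_r)+ba_r\varphi_{r,j}(u).$$

Let $E$ be the maximum of the finitely many pieces $E_{r,j}$ that are eventually defined. Then $E-q$ is convex. The two problems are as follows.

- **(a)** Take $g=0$ and $f(x)=\min_p\{E(p)+\frac L2\|p-u\|^2\}+\frac12\sum_{i>K}\lambda_ix_i^2$. This $f$ is $L$-smooth. The conjugate of its first term is smooth with respect to $\operatorname{diag}(1/\omega_i+1/L)\preceq\operatorname{diag}(1/\lambda_i)$, so (H) holds.
- **(b)** Take $f=\frac12\|\cdot\|_A^2$ and $g(x)=(E-q)(u)$.

In both cases $F^*=\min E$ and $F(0)\le E(0)$. Only calls to $f$ in (a), and to $g$ in (b), carry information, and only these are counted as queries.

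**Comparison of stages.** For $s>r$ we have $\|c_s-c_r\|_\infty\le2a_r$, so
$$|q(u-c_s)-q(u-c_r)|\le0.01\,ba_r(D_r+a_r).\tag{A.1}$$
We also have $\theta_s-\theta_r\le0.26\,ba_r^2$ and $\varphi_{s,j}\le2D_r+5a_r$. Hence every piece of a later stage satisfies
$$E_{s,j}(u)\le\theta_r+q(u-c_r)+ba_r(0.3a_r+0.02D_r).\tag{A.2}$$

Next let $s<r$ and $D_r\le3a_r$. Then $D_{s+1}\le3a_{s+1}$, so $D_s\le1.015a_s$ and $\varphi_{s,j}\le0.03a_s$. By (A.1), with the roles of $r$ and $s$ exchanged,
$$E_{s,j}(u)\le\theta_s+q(u-c_r)+0.06\,ba_s^2<E_{r,1}(u).\tag{A.3}$$
The last inequality uses $\theta_r\ge\theta_s+ba_s^2/4$ and $\varphi_{r,1}\ge-a_r/4$.

**The adversary.** Let $u$ be the $j$th query of stage $r$. Put $\bar u=u$ in case (a), and $\bar u=u+t\nabla q(c_r)$ in case (b). Let $i_j$ be an unused index that maximizes $|\bar u_i-c_{r,i}|$, and call this maximum $M$. Choose the sign of $c_{r+1,i_j}-c_{r,i_j}$ so that
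$$|\bar u_{i_j}-c_{r+1,i_j}|=M+a_r.$$

The adversary answers using the maximum $\hat E$ of the pieces defined so far, including $E_{r,0},\dots,E_{r,j}$. The answer is determined by a proximal point $p$ and the value $\hat E(p)$. Here $p=\operatorname{prox}_{\hat E/L}(u)$ in case (a), and $p=\operatorname{prox}_{t(\hat E-q)}(u)$ in case (b).

Since $E\ge\hat E$, the answer remains correct for $E$ provided that $E(p)=\hat E(p)$. We check this in two cases, with $D_r$ evaluated at $p$.

*Case $D_r\ge3a_r$.* Then $\varphi_{r,0}(p)\ge D_r+a_r\ge\varphi_{r,l}(p)$ for all $l\ge1$.

*Case $D_r<3a_r$.* By (A.3), only pieces of stage $r$ are active at $p$. The subgradients of each $\varphi_{r,l}$ have maximum norm at most $2$, and $\|\nabla q(p-c_r)\|_\infty\le ba_r$. The optimality condition for $p$ thus gives
$$\|p-\bar u\|_\infty\le3ba_r/L=\eta_r/2.$$
For every $l>j$ it follows that
$$\varphi_{r,l}(p)\le M+a_r-(j+\tfrac12)\eta_r\le\varphi_{r,j}(p).$$
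The second inequality also holds for $j=K$, and the middle expression is at least $5a_r/8$.

In both cases no later piece of stage $r$ exceeds $\hat E(p)$, and
$$\hat E(p)\ge\theta_r+q(p-c_r)+ba_r(0.5a_r+0.02D_r).\tag{A.4}$$
By (A.2), no piece of a later stage exceeds it either. All answers are therefore consistent with $E$.

**The final gap.** Treat the output $x$ as one more query, with $t=0$ in case (b). It falls in a stage $r\le k/K$. Complete that stage arbitrarily and stop.

By (A.4), $F(x)\ge E(p)\ge\theta_r+ba_r^2/2$. By (A.3),
$$F^*\le E(c_{r+1})=\theta_r+q(c_{r+1}-c_r)\le\theta_r+ba_r^2/400.$$
Hence $F(x)-F^*\ge0.49\,b\cdot200^{-2k/K}$.

The pieces of stage $0$ and (A.2) give $E(0)\le b$ and $\min E\ge-b/4$. Thus $F(0)-F^*\le1.25b$. They also give $E(c_1)<3b/4\le E(0)$, so $0$ is not a minimizer. This proves part 1.

**Part 2.** Use the construction of case (a) with $K=k+1$ and $q=0$, and omit the sum over $i>K$. Only stage $0$ occurs. By (A.4), $F(x)\ge b/2$, while $F^*\le E(c_1)=0$.

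The piece $E_{0,0}$ forces $\|u^*\|_\infty\le1$ at a minimizer. Hence $x^*=(u^*,0)$ satisfies $\|x^*\|_A^2\le K\lambda_K$. Since $b/2=L/(48K)$, this proves the claim for $R^2=K\lambda_K$. The rescaling $f\mapsto s^2f(\cdot/s)$ gives it for every $R$. ∎
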